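\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\independent}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\fn}{\mathrm{fn}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Hiding a Function or Hiding a Crowd: Limits of Privacy-Preserving Schemes Based on Perfect Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be private and useful data on finite alphabets. A curator seeks a release $U$ that maximizes $I(Y;U)$ subject to $I(X;U)\leq\epsilon$. Rassouli and G\"und\"uz proposed to treat this problem by making $U$ independent of a surrogate secret, and used functions of $X$ as surrogates. This paper studies how far that approach can go, in two settings. When the curator observes $(X,Y)$, optimally hiding functions of $X$, with arbitrary time sharing, is shown to lose $\ln\ln n-\ln\ln\ln n+O(1)$ nats of utility in the worst case over $|\mathcal{X}|\leq n$. A randomized surrogate reduces the loss to a constant. If $X$ is placed among a suitably distributed number of independent decoys, then every release that is based on $Y$ and the resulting list, and is independent of the list, leaks at most $\epsilon$, and the best such release is within $5$ nats of the optimum. This holds for every source and every $\epsilon$. When the curator observes only $Y$, optimally hiding functions of $X$ has a worst-case loss of exactly $\ln n$, approached at small $\epsilon$, and so does hiding any randomized function of $X$ that enforces the leakage constraint by itself.
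\end{abstract}

\section{Introduction}
Suppose that Alice is rewarded for what she tells Bob about some \textit{useful} data $Y$, and that $Y$ is correlated with \textit{private} data $X$. If Bob must learn nothing about $X$, her best strategy is the solution of a linear program. If he may learn a little, that structure is lost. She may then try to get it back by choosing another secret $Z$, less demanding than $X$, and concealing $Z$ completely. We ask how much she gives up by doing so.

Formally, let $(X,Y)\sim p_{XY}$ have finite alphabets, and let $U$ be the released data. The optimal utility-privacy (U-P) trade-offs under \textit{public data observation} and \textit{full data observation} are, respectively,
\begin{equation}\label{defs}
g_\epsilon(X,Y)\triangleq\max_{\substack{p_{U|Y}:\ X-Y-U\\ I(X;U)\leq\epsilon}}I(Y;U),\qquad
G_\epsilon(X,Y)\triangleq\max_{\substack{p_{U|XY}:\\ I(X;U)\leq\epsilon}}I(Y;U).
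\end{equation}
Both equal $H(Y)$ for $\epsilon\geq I(X;Y)$. The case $\epsilon=0$ is called \textit{perfect privacy}.

Rassouli and G\"und\"uz \cite{RG23} observed that a perfectly private mapping for any auxiliary pair $(Z,Y)$ yields an achievable point for $(X,Y)$, and that varying $Z$ traces out a lower bound on the whole trade-off. They implemented this idea through \textit{$k$-independence}, in which the probabilities of $k$ chosen values of $X$ are left unchanged by the release. Their mappings are optimal at $\epsilon=0$ for certain small alphabets. For $\epsilon>0$, they are evaluated numerically, and their worst-case distance from (\ref{defs}) is not determined.

The trade-offs in (\ref{defs}) originate in the work on the privacy funnel \cite{Makhdoumi}, and the two observation models are compared in \cite{Wang}. Perfect privacy is studied in \cite{Calmon,RG21,Shkel}. The quantity $H(Y)-G_0(X,Y)$ is the one bounded by the strong functional representation lemma \cite{LiElGamal}. It exceeds $I(X;Y)$ by at most a logarithmic term, which can be necessary \cite{Braverman,LiElGamal}. Recent work determines this quantity within one nat for every source \cite{Hill,Li26}, see also \cite{Flamich}. These results concern $\epsilon=0$. In \cite{Zamani}, the lemma is extended to $\epsilon>0$ by means of randomized response. The resulting lower bounds \cite[Theorem 2]{Zamani} are affine in $\epsilon$, and do not exceed the chord between the endpoints of $G_\epsilon$. We know of no earlier explicit scheme shown to be within a constant of $G_\epsilon$ for all sources and all $\epsilon$.

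The contributions of this paper are listed below, with the classes of schemes defined precisely in Section \ref{prelim}.
\begin{itemize}
\item Under full data observation, the problem at any $\epsilon$ is reduced to a single perfect privacy problem, with a loss of at most $5$ nats (Theorem \ref{thcrowd}). The surrogate is a list of random length that contains $X$. No time sharing is used, and the leakage constraint holds whichever perfectly private mapping is applied to the surrogate.
\item Under full data observation, the worst-case loss of schemes that optimally hide functions of $X$ is shown to be $\ln\ln n-\ln\ln\ln n+O(1)$ for $|\mathcal{X}|\leq n$ (Theorem \ref{thfn}). The lower bound also covers the mappings of \cite{RG23} and the chord. Hence, neither a better choice of the function nor a better perfect privacy algorithm can give these schemes a bounded loss.
\item Under public data observation, the worst-case loss is shown to be exactly $\ln n$ (Theorem \ref{thpub}). This holds for optimally hiding functions of $X$, for the sequential scheme of \cite{RG23} combined with them, and for the randomized functions of $X$ that enforce the leakage constraint by themselves. Hence, Theorem \ref{thcrowd} fails in this model.
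\end{itemize}

Several of the ingredients are borrowed. Hiding a record among dummies is an established technique, e.g., \cite{Kido}, and the posterior probability of the true entry of such a list is the quantity used in contrastive estimation of mutual information \cite{Oord}. Lemma \ref{lemexp} is due to Li \cite{Li26}. Lemma \ref{lemconv} is a pointwise variant of \cite[Proposition 1]{LiElGamal}. Sources whose posteriors are spread over many scales were used in \cite{Braverman,LiElGamal} to force the logarithmic term at $\epsilon=0$. What is new is the reduction, in which the randomness of the list length pays for that logarithmic term, and the converses that hold for all functions of $X$ at once.

\textbf{Notations.} Logarithms are natural and information is measured in nats. Calligraphic letters denote alphabets, from which symbols of zero probability are removed, and $[n]\triangleq\{1,\ldots,n\}$. The binary entropy function is $H_b(\cdot)$, differential entropy is $h(\cdot)$, and $\gamma\approx0.5772$ is Euler's constant. The harmonic sums are $\sigma_m\triangleq\sum_{k=1}^m1/k$, with $\sigma_0\triangleq0$. For a finite pair $(A,B)$, let
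\[
r_{AB}(a,b)\triangleq\frac{p_{AB}(a,b)}{p_A(a)p_B(b)},
\]
and write $r(A,B)$ for $r_{AB}(A,B)$. Then $\E\ln r(A,B)=I(A;B)$, $\E[1/r(A,B)]\leq1$, and $\sum_ap_A(a)r_{AB}(a,b)=1$ for every $b$.

\section{Preliminaries}\label{prelim}
We assume throughout that $I(X;Y)>0$. By the chain rule, every release satisfies
\begin{equation}\label{identity}
I(Y;U)=H(Y|X)+I(X;U)-H(Y|X,U)-I(X;U|Y),
\end{equation}
so that $G_\epsilon(X,Y)\leq H(Y|X)+\epsilon$. Both curves in (\ref{defs}) are concave and non-decreasing in $\epsilon$ \cite[Remark 1]{RG23}.

\begin{remark}\label{remfrl}
For every $\epsilon\geq0$, some maximizer $U^*$ for $G_\epsilon(X,Y)$ has $H(Y|X,U^*)=0$. Indeed, given a maximizer $U$, the functional representation lemma \cite[p.~626]{ElGamalKim} provides a finite $S\independent(X,U)$ such that $Y$ is a function of $(X,U,S)$. The release $U^*\triangleq(U,S)$ has the same leakage as $U$ and at least its utility.
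\end{remark}

\begin{definition}
A \emph{surrogate} is a finite random variable $Z$ such that $Z-X-Y$ form a Markov chain, i.e., a possibly randomized function of $X$. A mapping is \emph{$Z$-private} if its output satisfies $U\independent Z$, and its input is $(Z,Y)$ under full data observation, or $Y$ under public data observation. Given this input, $U$ is generated independently of everything else. In either model, $Z$ is \emph{$\epsilon$-safe} if every $Z$-private mapping has $I(X;U)\leq\epsilon$.
\end{definition}

The best utility of a $Z$-private mapping is $G_0(Z,Y)$ or $g_0(Z,Y)$, according to the model. For an $\epsilon$-safe $Z$, it is at most $G_\epsilon(X,Y)$ or $g_\epsilon(X,Y)$, respectively. The choice $Z=X$ is always $\epsilon$-safe.

Deterministic surrogates are judged more generously. They need not be safe, they are charged only their actual leakage, and they may be time shared.

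\begin{definition}\label{deffn}
For $\epsilon\in[0,I(X;Y)]$, let $G^{\fn}_\epsilon(X,Y)$ be the upper concave envelope, evaluated at $\epsilon$, of all the points $(I(X;U),I(Y;U))$ for which $Z$ is a function of $X$, and $U$ is the output of a $Z$-private mapping $p_{U|ZY}$ with $H(Y|Z,U)=0$.

Let $g^{\fn}_\epsilon(X,Y)$ be the corresponding envelope of the points for which either $p_{U|Y}$ attains $g_0(Z,Y)$ for some function $Z$ of $X$, or $U$ is one of the releases of the sequential scheme in \cite[Proposition 3]{RG23}.
\end{definition}

The sequential scheme is recalled in Section \ref{secpub}. The condition $H(Y|Z,U)=0$ is met by every mapping that attains $G_0(Z,Y)$ (\cite[Lemma 5]{Shkel}, \cite[Lemma 1]{RG23}), and by Algorithm 1 of \cite{RG23}. Therefore, $G^{\fn}_\epsilon$ is at least the lower bound of \cite[Proposition 1]{RG23}. Taking $Z=X$ and a constant $Z$ shows that $G_\epsilon^{\fn}$ and $g_\epsilon^{\fn}$ are at least the chords of the respective optimal curves.

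The next elementary bound is used in both the achievability and the converse.

\begin{lemma}\label{lemtail}
Let $R_1,R_2$ be positive random variables, arbitrarily dependent, with $\E R_1\leq1$ and $\Pr\{R_2>t\}\leq1/t$ for all $t>0$. Then $\E\ln(R_1+R_2)\leq4/e$.
\end{lemma}
\begin{proof}
See Appendix \ref{apptail}.
\end{proof}

\begin{lemma}[{\cite[Theorem 8]{Li26}}]\label{lemexp}
Let $(Z,W)$ be a finite pair, and let $T$ be an independent exponential random variable of mean one. There is a finite $U\independent Z$, jointly distributed with $(Z,W)$, such that
\[
H(W|U)\leq h\big(r(Z,W)\,T\,\big|\,W\big).
\]
\end{lemma}
\begin{proof}
For completeness, a proof is included in Appendix \ref{appexp}.
\end{proof}

\section{Full data observation model}
In this section, the curator observes $(X,Y)$. We first construct a randomized surrogate with a bounded loss, and then determine the worst-case loss of deterministic ones.

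\begin{definition}\label{defcrowd}
Fix $\alpha\in(0,1]$. Let $S$ be uniform on $(0,1)$ and independent of $(X,Y)$, and set
\[
L\triangleq\min\{l\geq1\ |\ \alpha\sigma_l\geq S\}.
\]
Draw $J$ uniformly from $[L]$, put $X_J\triangleq X$, and draw the decoys $X_j$, $j\in[L]\backslash\{J\}$, independently from $p_X$. The \emph{crowd} is the surrogate $Z_\alpha\triangleq(X_1,\ldots,X_L)$.
\end{definition}

Since the harmonic series diverges, $L$ is bounded and $Z_\alpha$ has a finite alphabet. Also, $Z_1=X$. We have $L=1$ when $S\leq\alpha$, and $\ln L\leq\sigma_{L-1}<S/\alpha$ always. Hence,
\begin{equation}\label{Lfacts}
\Pr\{L=l\}\leq\frac{\alpha}{l},\qquad \E\ln L\leq\frac{1-\alpha^2}{2\alpha}.
\end{equation}
Given $L$, the entries of $Z_\alpha$ are i.i.d.\ according to $p_X$. Let $W$ be any finite random variable such that $(X,W)$ is independent of the randomness used to form the crowd. Bayes' rule gives
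\begin{equation}\label{bayes}
r(Z_\alpha,W)=\frac1L\sum_{j=1}^Lr_{XW}(X_j,W),\qquad
\theta_j^W\triangleq\Pr\{J=j|Z_\alpha,W\}=\frac{r_{XW}(X_j,W)}{L\,r(Z_\alpha,W)}.
\end{equation}
Write $\theta^W\triangleq\theta_J^W\in(0,1]$ for the posterior probability of the true position, and define
\begin{equation}\label{lambda}
\lambda(\alpha)\triangleq\frac4e+\E\ln L-\E\ln\left(\frac1{\theta^Y}+\frac1\alpha\right).
\end{equation}

The reason for a random length is as follows. A release that is independent of a list of fixed length $l$ can still point to one of its entries, and leak about $\ln l$. When $\ln L$ is spread over an interval of length about $1/\alpha$, the leakage is at most about $\E\ln L-\ln(1/\alpha)$. The saving of $\ln(1/\alpha)$ turns out to match the logarithmic cost of making a release exactly independent of the list. The next two propositions make this precise.

\begin{proposition}[\textbf{Leakage}]\label{propleak}
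The crowd $Z_\alpha$ is $\lambda(\alpha)$-safe.
\end{proposition}
\begin{proof}
Let $U$ be the output of a $Z_\alpha$-private mapping, and put
\[
R_1\triangleq\frac{r(X,U)}{L\theta^Y},\qquad R_2\triangleq\frac{r(X,U)}{L\alpha}.
\]
Let $\tilde r\triangleq r_{XU}(\tilde X,U)$, where $\tilde X\sim p_X$ is independent of $U$, so that $\E\tilde r=1$. Since $U\independent Z_\alpha$, conditioned on $\{L=l\}$, each $r_{XU}(X_j,U)$, $j\in[l]$, is distributed as $\tilde r$.

The mapping sees only $(Z_\alpha,Y)$, and hence, $\Pr\{J=j|Z_\alpha,Y,U\}=\theta_j^Y$. Averaging over $J$,
\[
\E R_1=\E\bigg[\frac1L\sum_{j:\ \theta_j^Y>0}r_{XU}(X_j,U)\bigg]\leq1.
\]
A union bound over the entries of the crowd, together with (\ref{Lfacts}), gives
\[
\Pr\{R_2>t\}\leq\sum_{l\geq1}\Pr\{L=l\}\,l\,\Pr\{\tilde r>t\alpha l\}
\leq\alpha\sum_{l\geq1}\Pr\left\{\frac{\tilde r}{t\alpha}>l\right\}\leq\alpha\,\frac{\E\tilde r}{t\alpha}=\frac1t.
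\]
Finally,
\[
I(X;U)=\E\ln(R_1+R_2)+\E\ln L-\E\ln\left(\frac1{\theta^Y}+\frac1\alpha\right),
\]
which is at most $\lambda(\alpha)$ by Lemma \ref{lemtail}.
\end{proof}
In particular, a constant $U$ shows that $\lambda(\alpha)\geq0$.

\begin{proposition}[\textbf{Utility}]\label{proputil}
For every $\alpha\in(0,1]$, we have $G_0(Z_\alpha,Y)\geq G_{\lambda(\alpha)}(X,Y)-5$.
\end{proposition}
\begin{proof}
Write $\lambda$ for $\lambda(\alpha)$. Let $U^*$ attain $G_\lambda(X,Y)$ with $H(Y|X,U^*)=0$, as in Remark \ref{remfrl}, and let $W\triangleq(Y,U^*)$. Form the crowd with randomness independent of $(X,W)$, and let $T$ be an exponential random variable of mean one, independent of all of these. Define
\[
s\triangleq r(Z_\alpha,W),\quad\theta\triangleq\theta^W,\quad V\triangleq sT,\quad\rho\triangleq r(X,U^*),\quad m(W)\triangleq-\ln p_{Y|U^*}(Y|U^*).
\]
From (\ref{bayes}), and since $Y$ is a function of $(X,U^*)$,
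\begin{equation}\label{factor}
L\theta s=r(X,W)=\rho\,e^{m(W)}.
\end{equation}
Lemma \ref{lemexp} provides $U\independent Z_\alpha$ with $H(Y|U)\leq H(W|U)\leq h(V|W)$. The induced $p_{U|Z_\alpha Y}$ is a $Z_\alpha$-private mapping. Therefore, it suffices to prove
\begin{equation}\label{goal}
h(V|W)\leq H(Y|U^*)+5.
\end{equation}
We compare both sides with the quantity $Q\triangleq\E\ln\big(s(1+\theta/\alpha)\big)$.

First, we bound $Q$ from above. The function $\psi(t)\triangleq-t\ln(1/t+1/\alpha)$, with $\psi(0)\triangleq0$, is convex, as $\psi''(t)=\alpha^2/(t(t+\alpha)^2)$. Since $Y$ is a function of $W$, we have $\theta_j^Y=\E[\theta_j^W|Z_\alpha,Y]$. By Jensen's inequality,
\[
-\E\ln\left(\frac1{\theta^Y}+\frac1\alpha\right)=\E\sum_{j=1}^L\psi(\theta_j^Y)\leq\E\sum_{j=1}^L\psi(\theta_j^W)=-\E\ln\left(\frac1{\theta}+\frac1\alpha\right).
\]
Substituting in (\ref{lambda}) and using (\ref{factor}),
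\[
\lambda\leq\frac4e+\E\ln(L\theta s)-Q=\frac4e+I(X;U^*)+H(Y|U^*)-Q.
\]
As $I(X;U^*)\leq\lambda$, we obtain
\begin{equation}\label{Qup}
Q\leq H(Y|U^*)+\frac4e.
\end{equation}

Next, we bound $h(V|W)-Q$. Consider the conditional density
\[
q(v|w)\triangleq\frac14e^{-v/2}+\frac{\alpha}{12v}\exp\left(-\frac\alpha3|\ln v-m(w)|\right),\qquad v>0,
\]
in which each term integrates to $1/2$. With $\Delta\triangleq|\ln V-m(W)|$, we have
\[
s\left(1+\frac\theta\alpha\right)q(V|W)\geq(1-\theta)\,\frac s4e^{-V/2}+\theta\,\frac{e^{-\alpha\Delta/3}}{12T}.
\]
From $h(V|W)\leq-\E\ln q(V|W)$ and the concavity of the logarithm,
\begin{equation}\label{three}
h(V|W)-Q\leq\E\left[(1-\theta)\ln\frac4s+\theta\ln(12T)\right]+\frac12\E[(1-\theta)V]+\frac\alpha3\E[\theta\Delta].
\end{equation}
We bound the three terms in turn.

Let $\kappa\triangleq\E\ln(12T)=\ln12-\gamma<1.91$. Since $T\independent\theta$, the first term equals
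\begin{equation}\label{t1}
\kappa+\E\left[(1-\theta)\ln\frac{4e^{-\kappa}}{s}\right]\leq\kappa+4e^{-\kappa-1}\E\frac1s\leq\kappa+\frac{e^{\gamma-1}}3<2.13,
\end{equation}
where we used $\ln x\leq x/e$ and $\E[1/s]\leq1$.

For the second term, the decoys are independent of $W$, so (\ref{bayes}) gives
\begin{equation}\label{t2}
\E[(1-\theta)V]=\E\bigg[\frac1L\sum_{j\neq J}r_{XW}(X_j,W)\bigg]\leq1.
\end{equation}

For the third term, (\ref{factor}) gives $\ln V-m(W)=\ln(\rho T)-\ln L-\ln\theta$. Since $-\theta\ln\theta\leq1/e$,
\[
\theta\Delta\leq|\ln(\rho T)|+\ln L+1/e.
\]
We have $\Pr\{\rho T<t\}\leq t\,\E[1/\rho]\leq t$, and therefore,
\[
\E|\ln(\rho T)|=\E\ln(\rho T)+2\int_0^1\Pr\{\rho T<t\}\frac{dt}t\leq\lambda-\gamma+2.
\]
Moreover, $1/\theta^Y+1/\alpha\geq2$ in (\ref{lambda}) yields $\lambda\leq4/e+\E\ln L-\ln2$. Using (\ref{Lfacts}) and $5/e+2-\gamma-\ln2<2.57$, we get
\begin{equation}\label{t3}
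\alpha\,\E[\theta\Delta]\leq\alpha\,(2\,\E\ln L+2.57)\leq1-\alpha^2+2.57\alpha\leq2.57.
\end{equation}

By (\ref{three})--(\ref{t3}), $h(V|W)-Q<2.13+0.5+0.86=3.49$. Together with (\ref{Qup}) and $4/e<1.48$, this proves (\ref{goal}).
\end{proof}

It remains to check that the parameter $\alpha$ reaches the required thresholds.

\begin{lemma}\label{lemsweep}
The function $\lambda$ is continuous on $(0,1]$, and $\lambda(\alpha)>I(X;Y)$ for all sufficiently small $\alpha$.
\end{lemma}
\begin{proof}
See Appendix \ref{appsweep}.
\end{proof}

\begin{theorem}\label{thcrowd}
Under full data observation, for every finite pair $(X,Y)$ and every $\epsilon\in[0,I(X;Y)]$, there exists $\alpha\in(0,1]$ such that the crowd $Z_\alpha$ is $\epsilon$-safe and
\[
G_\epsilon(X,Y)-5\leq G_0(Z_\alpha,Y)\leq G_\epsilon(X,Y).
\]
\end{theorem}
\begin{proof}
If $\epsilon\geq\lambda(1)$, Lemma \ref{lemsweep} gives an $\alpha$ with $\lambda(\alpha)=\epsilon$, and Propositions \ref{propleak} and \ref{proputil} apply. Otherwise, take $\alpha=1$. Then $Z_1=X$ is $\epsilon$-safe, and Proposition \ref{proputil} gives $G_0(X,Y)\geq G_{\lambda(1)}(X,Y)-5\geq G_\epsilon(X,Y)-5$. In both cases, the upper bound follows from safety.
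\end{proof}

\begin{remark}[\textbf{An explicit mapping}]
The maximizer $U^*$ is used only in the analysis. The crowd is sampled from $p_X$, and $\alpha$ is found from the scalar function (\ref{lambda}). For the pair $(Z_\alpha,Y)$, the bound in Lemma \ref{lemexp} is at most $H(Y)-G_0(Z_\alpha,Y)+1$ by \cite[Eq.~(5)]{Li26}. Hence, the construction of Appendix \ref{appexp}, applied directly to $(Z_\alpha,Y)$, leaks at most $\epsilon$ and is within $6$ nats of $G_\epsilon(X,Y)$. It involves no optimization over mappings, although the crowd can be very long.
\end{remark}

We do not claim that $5$ is the best constant. The following example shows that it cannot be replaced by zero, whatever safe surrogates are used.

\begin{example}\label{exzero}
Let $X$ be a uniform bit and $\mathcal{Y}=\{0,1,0',1'\}$. With probability $1/2$, $Y=X$. Otherwise, $Y$ is the primed output of a binary symmetric channel with input $X$ and crossover probability $1/4$. Let $\epsilon=\frac12(\ln2-H_b(1/4))<I(X;Y)$. Releasing the primed symbols and merging the other two leaks $\epsilon$, and makes the last two terms of (\ref{identity}) zero. Hence, $G_\epsilon(X,Y)=H(Y|X)+\epsilon<H(Y)$.

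Suppose that $G_0(Z,Y)\to G_\epsilon(X,Y)$ along a sequence of $\epsilon$-safe surrogates, and let $U$ attain $G_0(Z,Y)$. By (\ref{identity}), $H(Y|X,U)\to0$ and $I(X;U|Y)\to0$. The first limit provides estimators with $\Pr\{\hat y(X,U)\neq Y\}\to0$. By the second limit and Pinsker's inequality, this remains true if $X$ is redrawn from $p_{X|Y}$, independently of $U$ given $Y$. Since $p_{X|Y}(x|0')\geq1/4$ for both $x$, the events $\{Y=0'\}$ and $\{\hat y(0,U)=\hat y(1,U)=0'\}$ differ by an event of vanishing probability. The latter is independent of $Z$, so $\E|p_{Y|Z}(0'|Z)-p_Y(0')|\to0$.

Now $p_{Y|Z}(0'|z)=\frac18+\frac14p_{X|Z}(0|z)$. Thus $p_{X|Z}(\cdot|Z)\to p_X$, and in turn $p_{Y|Z}(\cdot|Z)\to p_Y$, in expected total variation. A maximal coupling for each $z$ gives a $U'\independent Z$ with $\Pr\{U'\neq Y\}\to0$. By Fano's inequality, $G_0(Z,Y)\to H(Y)$, which is a contradiction.
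\end{example}

We now turn to deterministic surrogates. The converse rests on the following lemma.

\begin{lemma}\label{lemconv}
Let $Z$ be a function of $X$, and let $U$ be the output of a $Z$-private mapping with $H(Y|Z,U)=0$. Then
\begin{equation}\label{leakfn}
I(X;U)=I(X;Y|Z)=I(X;Y)-I(Z;Y).
\end{equation}
Furthermore, if $F:\mathcal{Z}\times\mathcal{Y}\to(0,1]$ satisfies
\begin{equation}\label{pvalue}
\sum_zp_Z(z)\one{F(z,y)\leq t}\leq t,\qquad\forall y\in\mathcal{Y},\ t>0,
\end{equation}
then
\begin{equation}\label{conv}
I(Y;U)\leq H(Y|X)+I(X;U)-\E\ln\left(1+\frac1{r(Z,Y)F(Z,Y)}\right)+\frac4e.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{appconv}. The identity (\ref{leakfn}) is from \cite{RG23}.
\end{proof}

\begin{theorem}\label{thfn}
As $n\to\infty$,
\[
\sup\left(G_\epsilon(X,Y)-G_\epsilon^{\fn}(X,Y)\right)=\ln\ln n-\ln\ln\ln n+O(1),
\]
where the supremum is over all finite pairs with $|\mathcal{X}|\leq n$ and all $\epsilon\in[0,I(X;Y)]$. The lower bound holds already for uniform $X$ and $Y$ with $|\mathcal{Y}|=|\mathcal{X}|^2$.
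\end{theorem}
\begin{proof}
We start with the lower bound. Let $w\geq6$ and $b\geq4w$ be integers, and put $M\triangleq2^w$ and $N\triangleq2^b$. Note that $\sigma_M\geq\ln M>4$. Fix distinct elements $a_1,\ldots,a_M$ of the field $\mathbb{F}_N$. Let $Y=(A,B)$ be uniform on $\mathbb{F}_N^2$, let $K$ be independent of $Y$, and set
\[
\pi_k\triangleq\Pr\{K=k\}=\frac1{k\sigma_M},\quad k\in[M],\qquad X\triangleq A+a_KB.
\]
In words, $Y$ is a random line, and $X$ is its value at a random point. The values $A+a_kB$, $k\in[M]$, are uniform and pairwise independent. Since $H(X|Y)\leq\ln M$,
\begin{equation}\label{Ilow}
I(X;Y)\geq\ln N-\ln M.
\end{equation}
We take $\epsilon\triangleq\ln M$, which is smaller than $I(X;Y)$.

\textit{A good release.} Let $\chi:\mathbb{F}_N\to\mathbb{F}_2^w$ be a surjective $\mathbb{F}_2$-linear map, and let $U\triangleq(B,\chi(A))$. Since $B\independent X$, we have $I(X;U)\leq\ln M=\epsilon$. The set
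\[
\mathcal{C}\triangleq\{j\in[M]\ |\ \chi(A)+\chi(a_jB)=\chi(X)\}
\]
is determined by $(X,U)$ and contains $K$. Given $K$, any other $j$ belongs to it with probability $1/M$, because $(a_j-a_K)B$ is uniform. As $(X,B,K)$ determines $Y$,
\[
H(Y|X,U)\leq H(K|X,U)\leq\ln\E|\mathcal{C}|\leq\ln2.
\]
Also, $I(X;U|Y)=0$, so (\ref{identity}) gives $I(Y;U)\geq H(Y|X)+I(X;U)-\ln2$. Time sharing with the release of $Y$ itself yields
\begin{equation}\label{good}
G_\epsilon(X,Y)\geq H(Y|X)+\epsilon-\ln2.
\end{equation}

\textit{All functions of $X$.} Let $Z=f(X)$ have pmf $p$, and let $U$ now be as in Lemma \ref{lemconv}. The variables $\zeta_k\triangleq f(A+a_kB)$, $k\in[M]$, are functions of $Y$, have pmf $p$, and are pairwise independent. Define
\[
c(z,Y)\triangleq p(z)\min\{k\in[M]\ |\ \zeta_k=z\},\qquad F(z,y)\triangleq\sum_{z'}p(z')\one{c(z',y)\leq c(z,y)},
\]
where the minimum of the empty set is $\infty$. To verify (\ref{pvalue}), take the element $z_0$ of $\{z|F(z,y)\leq t\}$ with the largest $c(z,y)$, if this set is nonempty. The probability of the set is then at most $F(z_0,y)\leq t$.

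Condition on $\{K=k,Z=z\}$. Under this conditioning, each $\zeta_j$ with $j\neq k$ still has pmf $p$, and $c(z,Y)\leq kp(z)$. A symbol $z'\neq z$ contributes to $F(z,Y)$ only if $\zeta_j=z'$ for some $j\neq k$ with $j\leq kp(z)/p(z')$. This has probability at most $kp(z)$. Hence,
\[
\E[F(Z,Y)|K=k,Z=z]\leq p(z)+kp(z)\leq2kp(z).
\]
Since $p_{Z|Y}(z|Y)=\sum_j\pi_j\one{\zeta_j=z}$, whenever $p(z)\leq\pi_M$ we also have
\[
\E[r(Z,Y)|K=k,Z=z]\leq\frac{\pi_k+p(z)}{p(z)}\leq\frac{2\pi_k}{p(z)}.
\]
For such $z$, Jensen's inequality, applied to each of the two factors, gives
\[
\E\left[\ln\frac1{r(Z,Y)F(Z,Y)}\,\bigg|\,K=k,Z=z\right]\geq\ln\frac1{4k\pi_k}=\ln\frac{\sigma_M}4.
\]
Let $\phi\triangleq\Pr\{p(Z)>\pi_M\}$. The logarithm in (\ref{conv}) is non-negative for the remaining symbols, so its expectation is at least $(1-\phi)\ln(\sigma_M/4)$.

A large $\phi$ forces a large leakage. Indeed, $p(z)\geq1/N$ for every $z$, and $1/\pi_M\leq M^2\leq\sqrt N$. Therefore, $I(Z;Y)\leq H(Z)\leq(1-\phi/2)\ln N$. From (\ref{leakfn}) and (\ref{Ilow}), $I(X;U)\geq\frac\phi2\ln N-\ln M$. Substituting in (\ref{conv}),
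\[
I(Y;U)\leq H(Y|X)+I(X;U)-\left(1-\frac{2(I(X;U)+\ln M)}{\ln N}\right)\ln\frac{\sigma_M}4+\frac4e.
\]
The right-hand side is an affine function of $I(X;U)$ that does not depend on $f$. Hence, it also bounds the upper concave envelope. Evaluating it at $\epsilon=\ln M$ and comparing with (\ref{good}),
\begin{equation}\label{explicit}
G_\epsilon(X,Y)-G_\epsilon^{\fn}(X,Y)\geq\left(1-\frac{4w}b\right)\ln\frac{\sigma_M}4-\frac4e-\ln2.
\end{equation}
For large $n$, choose $b=\lfloor\log_2n\rfloor$ and $w=\lfloor b/\ln b\rfloor$. Since $w\ln2\leq\sigma_M\leq b$, we have $\frac{4w}b\ln(\sigma_M/4)\leq4$, and the right-hand side of (\ref{explicit}) is at least $\ln b-\ln\ln b-O(1)$. This is the claimed lower bound.

\textit{The upper bound.} We show that the chord already attains it. The strong functional representation lemma \cite[Theorem 1]{LiElGamal}, converted to nats, implies that for any finite pair $(X,U^*)$, there is a finite $S\independent X$ with
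\[
H(U^*|S)\leq I(X;U^*)+\ln(1+I(X;U^*))+4.
\]
Apply it to a maximizer $U^*$ for $G_\epsilon(X,Y)$, with $S-(X,U^*)-Y$. Since $H(Y|S)\leq H(U^*|S)+H(Y|U^*)$, and omitting the arguments $(X,Y)$,
\[
G_\epsilon-G_0\leq\epsilon+\ln(1+\epsilon)+4.
\]
Let $t\triangleq\epsilon/I(X;Y)$. We have $G^{\fn}_\epsilon\geq(1-t)G_0+tH(Y)$, and $t(H(Y)-G_\epsilon)\geq t(I(X;Y)-\epsilon)=(1-t)\epsilon$. With $\nu\triangleq\ln n\geq I(X;Y)$, it follows that
\[
G_\epsilon-G^{\fn}_\epsilon\leq(1-t)(G_\epsilon-G_0)-t(H(Y)-G_\epsilon)\leq\left(1-\frac\epsilon\nu\right)\ln(1+\epsilon)+4.
\]
If $\epsilon\leq\sqrt\nu$, this is at most $\frac12\ln\nu+O(1)$. If $\epsilon>\sqrt\nu>1$, it is at most
\[
\ln(2\epsilon)-\frac{\epsilon\ln\nu}{2\nu}+4\leq\ln\frac{4\nu}{\ln\nu}+3.
\]
In both cases, it is at most $\ln\nu-\ln\ln\nu+O(1)$.
\end{proof}

\begin{remark}
The separation between Theorems \ref{thcrowd} and \ref{thfn} concerns long records. For instance, with $b=2^{20}$ bits of private data and $w=2^{14}$, the bound in (\ref{explicit}) exceeds $5.2$ nats.
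\end{remark}

For $k$-independence itself, an unbounded loss occurs on a standard memoryless source.

\begin{example}\label{exbsc}
Fix $\beta\in(0,1/2)$ and $t\in(0,1)$. Let $X$ be uniform on $\{0,1\}^b$, and let $Y$ be the result of flipping each of its bits independently with probability $\beta$. Put $I\triangleq I(X;Y)=b(\ln2-H_b(\beta))$ and $\epsilon\triangleq tI$. We show that the scheme of \cite[Proposition 1]{RG23} loses at least $\frac{1-t}2\ln b-O(1)$ as $b\to\infty$. At $\epsilon=0$, a term $\frac12\ln b$ is known as the redundancy of channel simulation \cite{Sriramu}.

Take linear codes of rate $(1-t/2+o(1))I/b$ nats with exponentially small error probability on this channel \cite[Sec.~6.2]{Gallager}, and release the syndrome $U$ of $Y$. Then $(X,U)$ determines the syndrome of the noise, and $H(Y|X,U)\to0$ by Fano's inequality. From (\ref{identity}), $I(X;U)=(t/2+o(1))I$. By time sharing, $G_\epsilon(X,Y)\geq H(Y|X)+\epsilon-1$ for large $b$.

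The scheme of \cite{RG23} uses $Z=X$ on a set $\mathcal{X}'$, and a single symbol $*$ elsewhere. Let $\phi\triangleq\Pr\{Z=*\}$ and $F(*,y)\triangleq1$. For $z\in\mathcal{X}'$ at Hamming distance $d$ from $y$, let $F(z,y)\triangleq2^{-b}\sum_{j\leq d}\binom bj$. Then (\ref{pvalue}) holds, and
\[
r_{ZY}(z,y)F(z,y)=\sum_{j\leq d}\binom bj\beta^j(1-\beta)^{b-j}\left(\frac\beta{1-\beta}\right)^{d-j}\leq\frac{c_\beta}{\sqrt b}
\]
for a constant $c_\beta$, since every binomial probability is $O(b^{-1/2})$. If $\phi>0$, then $p_{Y|Z}(y|*)\leq2^{-b}/\phi$, and (\ref{leakfn}) gives $I(X;U)\geq\phi(I+\ln\phi)$. Thus $\phi\leq(I(X;U)+1)/I$ in all cases. By (\ref{conv}), for large $b$, every point of the scheme satisfies
\[
I(Y;U)\leq H(Y|X)+I(X;U)-\left(1-\frac{I(X;U)+1}I\right)\ln\frac{\sqrt b}{c_\beta}+\frac4e.
\]
This affine bound passes to the envelope, and the claim follows.
\end{example}

\section{Public data observation}\label{secpub}
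In this section, the release is generated from $Y$ alone. It is known \cite{RG21} that
\begin{equation}\label{rank}
g_0(X,Y)\geq H(Y)-\ln|\mathcal{X}|.
\end{equation}
Thus, a curator who ignores the allowed leakage and takes $Z=X$ loses at most $\ln|\mathcal{X}|$. We show that neither the schemes of Definition \ref{deffn} nor safe surrogates improve on this in the worst case.

The sequential scheme of \cite[Proposition 3]{RG23} chooses distinct $x_1,\ldots,x_{|\mathcal{X}|-1}$, sets $U_0\triangleq Y$, and generates $U_k$ from $U_{k-1}$ so that $U_k\independent\one{X=x_k}$. Consequently, $U_{|\mathcal{X}|-1}\independent X$. We need only one further property, which is given by steps 2 and 3 of Algorithm 3 in \cite{RG23}: a symbol $v$ with $p_{X|U_{k-1}}(x_k|v)=p_X(x_k)$ is passed to an output symbol of its own.

\begin{theorem}\label{thpub}
For every $n\geq2$ and $\eta>0$, there exist a pair $(X,Y)$ with $|\mathcal{X}|=n$ and $|\mathcal{Y}|=n^2$, and a threshold $\epsilon\in(0,I(X;Y))$, such that
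\begin{itemize}
\item[i)] $g_\epsilon(X,Y)\geq\ln n-\eta$,
\item[ii)] $g^{\fn}_\epsilon(X,Y)\leq\eta$,
\item[iii)] $g_0(Z,Y)\leq\eta$ for every surrogate $Z$ that is $\epsilon$-safe under public data observation.
\end{itemize}
Hence, over all pairs with $|\mathcal{X}|\leq n$ and all thresholds, the supremum of the loss is exactly $\ln n$, both for $g_\epsilon^{\fn}$ and for the best $\epsilon$-safe surrogate.
\end{theorem}
\begin{proof}
Let $\delta>0$ be small, $\tau\triangleq\delta^{3/2}$, and $\epsilon\triangleq n\delta^2$. Take $\mathcal{X}=[n]$ and $\mathcal{Y}=[n]^2$, and for $i\neq j$, define
\begin{align*}
p_Y(i,i)&\triangleq\frac{1-\tau}n, & p_{X|Y}(x|i,i)&\triangleq\frac1n+\delta\left(\one{x=i}-\frac1n\right),\\
p_Y(i,j)&\triangleq\frac\tau{n(n-1)}, & p_{X|Y}(x|i,j)&\triangleq\frac{1+\one{x=i}-\one{x=j}}n.
\end{align*}
Then $X$ is uniform. The diagonal symbols are common and weakly informative, while the others are rare and strongly informative. The choice $\delta^2\ll\tau\ll\delta$ makes the rare symbols too light to cancel the bias of the common ones, and yet too heavy to be disclosed.

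To prove i), release $U=i$ when $Y=(i,i)$, and a uniform element of $[n]$ otherwise. Then $I(Y;U)=(1-\tau)\ln n$, and $p_{X|U}(x|i)=\frac1n+(1-\tau)\delta(\one{x=i}-\frac1n)$. Bounding relative entropy by the $\chi^2$-divergence gives $I(X;U)\leq(n-1)\delta^2\leq\epsilon$.

Next, we bound $g_0(X,Y)$. Let $U\independent X$, fix an output $u$, and let $q\triangleq p_{Y|U}(\cdot|u)$ put mass $\mu$ off the diagonal. The condition $p_{X|U}(i|u)=1/n$ reads
\[
\delta\left(q(i,i)-\frac{1-\mu}n\right)=\frac1n\sum_{j\neq i}\big(q(j,i)-q(i,j)\big)\leq\frac\mu n.
\]
Hence, $q(i,i)\leq(1+\mu/\delta)/n$ for every $i$, and the diagonal terms alone give $H(Y|U=u)\geq(1-\mu)\ln n-\mu/\delta$. The average of $\mu$ over $u$ is $\tau$, and $H(Y)\leq H_b(\tau)+(1+\tau)\ln n$. Therefore,
\begin{equation}\label{gzero}
g_0(X,Y)\leq H_b(\tau)+2\tau\ln n+\sqrt\delta,
\end{equation}
which vanishes as $\delta\to0$.

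To prove ii), say that a release \textit{discloses} $y$ if $p_{Y|U}(y|u)\in\{0,1\}$ for all $u$. A release that discloses a rare symbol $y$ has
\begin{equation}\label{disclose}
I(X;U)\geq p_Y(y)D\big(p_{X|Y}(\cdot|y)\|p_X\big)=\frac\tau{n(n-1)}\cdot\frac{2\ln2}n\geq\frac\tau{n^3}.
\end{equation}
In particular, $I(X;Y)>\epsilon$ for small $\delta$. We claim that each release in the definition of $g_\epsilon^{\fn}$ either is independent of $X$ or discloses a rare symbol.

Let $U$ attain $g_0(Z,Y)$ with $Z=f(X)$. If $f$ is injective, $U\independent X$. Otherwise, $f(i)=f(j)$ for some $i\neq j$, and $y=(i,j)$ has $p_{Z|Y}(\cdot|y)=p_Z$. Then $(U,\one{Y=y})$ is also independent of $Z$, and it has a strictly larger utility unless $U$ discloses $y$. By optimality, $U$ discloses $y$.

In the sequential scheme, $U_{n-1}\independent X$. For $k\leq n-2$, choose distinct $i,j\notin\{x_1,\ldots,x_k\}$. The symbol $(i,j)$ gives each of $x_1,\ldots,x_k$ the posterior probability $1/n$. It is therefore passed to a symbol of its own in each of the first $k$ steps, and $U_k$ discloses it. This proves the claim.

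By the claim, (\ref{disclose}), and $H(Y)\leq2\ln n$, all the points that define $g_\epsilon^{\fn}$ satisfy
\[
I(Y;U)\leq g_0(X,Y)+\frac{2n^3\ln n}\tau\,I(X;U).
\]
The bound is affine, so $g_\epsilon^{\fn}(X,Y)\leq g_0(X,Y)+2n^4\sqrt\delta\ln n$. With (\ref{gzero}), this gives ii) for small $\delta$.

To prove iii), let $\mathbf{P}$ be the $|\mathcal{Z}|\times n$ matrix of $p_{Z|X}$. Since $Z-X-Y-U$ form a Markov chain, $U\independent Z$ holds if and only if $\mathbf{P}(p_{X|U}(\cdot|u)-p_X)=\mathbf{0}$ for all $u$. Suppose that $\mathbf{P}\mathbf{v}=\mathbf{0}$ for some $\mathbf{v}\neq\mathbf{0}$. The entries of $\mathbf{v}$ sum to zero, because the columns of $\mathbf{P}$ sum to one. After scaling, $\mathbf{v}=\mathbf{v}^+-\mathbf{v}^-$ for two probability vectors with disjoint supports. Define a binary release by
\[
p_{U|Y}(1|i,j)\triangleq v_i^+v_j^-,\qquad(i,j)\in[n]^2.
\]
Then $p_U(1)=\tau/(n(n-1))$ and $p_{X|U}(\cdot|1)=p_X+\mathbf{v}/n$. Thus the event $\{U=1\}$ is independent of $Z$, and the mapping is $Z$-private. By Pinsker's inequality,
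\[
I(X;U)\geq\frac\tau{n(n-1)}\cdot\frac12\left(\frac2n\right)^2\geq\frac{2\tau}{n^4}.
\]
This exceeds $\epsilon$ whenever $\sqrt\delta<2/n^5$, regardless of $Z$. For such $\delta$, the matrix of an $\epsilon$-safe surrogate has a trivial null space, and so every $Z$-private release is independent of $X$. Hence, $g_0(Z,Y)\leq g_0(X,Y)$, and iii) follows from (\ref{gzero}).

The last statement of the theorem follows from i)--iii) and (\ref{rank}).
\end{proof}

\begin{remark}
The thresholds in Theorem \ref{thpub}, and $I(X;Y)$ itself, tend to zero with $\eta$. The theorem does not exclude a reduction that is allowed a fixed additive excess of leakage. Part iii) does not cover randomized surrogates that are unsafe but happen to leak little under a particular mapping, or auxiliary secrets drawn from a general $p_{Z|XY}$. We leave these cases open.
\end{remark}

\section{Conclusions}
We have measured the cost of treating a leakage constraint as perfect privacy for another secret. Under full data observation, the cost is at most $5$ nats if that secret is a crowd of random size, and it is $\ln\ln n-\ln\ln\ln n+O(1)$ in the worst case over $|\mathcal{X}|\leq n$ if the secret is an optimally hidden function of $X$. Under public data observation, both optimally hidden functions and safe randomized functions of $X$ have the worst-case cost $\ln n$. The best constant for safe surrogates under full data observation is positive and at most $5$, and its value remains unknown.

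\appendices
\section{}\label{apptail}
By considering $R_2\leq e$ and $R_2>e$ separately, and then using $\ln x\leq x/e$,
\[
\ln(R_1+R_2)\leq\ln\big(R_1+\min\{R_2,e\}\big)+\max\left\{\ln\frac{R_2}e,0\right\}\leq\frac{R_1+\min\{R_2,e\}}e+\max\left\{\ln\frac{R_2}e,0\right\}.
\]
The tail assumption gives
\[
\E\min\{R_2,e\}\leq\int_0^e\min\{1,1/t\}\,dt=2,\qquad
\E\max\left\{\ln\frac{R_2}e,0\right\}=\int_e^\infty\Pr\{R_2>t\}\frac{dt}t\leq\frac1e.
\]
With $\E R_1\leq1$, the total is at most $4/e$.

\section{}\label{appexp}
We use the exponential functional representation of \cite{LiElGamal}, with the argument of \cite{Li26}. Let $T_w$, $w\in\mathcal{W}$, be i.i.d.\ exponential random variables of mean one, independent of $Z$. Let $U$ be the random function
\[
z\mapsto\argmin_{w:\ p_{W|Z}(w|z)>0}\frac{T_w}{p_{W|Z}(w|z)},
\]
which takes finitely many values and is independent of $Z$. Put $W\triangleq U(Z)$. Given $Z=z$, the minimizer has pmf $p_{W|Z}(\cdot|z)$, and the minimum $T$ is exponential of mean one and independent of the minimizer. Hence, $(Z,W,T)$ has the distribution in the statement.

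Let $V_w\triangleq T_w/p_W(w)$, so that $V\triangleq V_W=r(Z,W)T$. Denote the conditional density of $V$ by $f(v|w)$, and let $a_w(v)\triangleq\Pr\{W=w|V_w=v\}$. The density of $V_w$ is $p_W(w)e^{-p_W(w)v}$, so Bayes' rule gives
\[
a_w(v)=f(v|w)\,e^{p_W(w)v}\geq f(v|w).
\]
The conditional probability of $\{W=w\}$ given all the exponentials is $p_{W|U}(w|U)$. Therefore, $a_w(V_w)=\E[p_{W|U}(w|U)|V_w]$. By the concavity of $-x\ln x$,
\[
H(W|U)\leq-\sum_w\E[a_w(V_w)\ln a_w(V_w)]=-\E\ln a_W(V)\leq-\E\ln f(V|W)=h(V|W).
\]

\section{}\label{appsweep}
For $\alpha$ in a compact subinterval of $(0,1]$, the length $L$ is uniformly bounded. The probabilities
\[
\Pr\{L=l\}=\min\{1,\alpha\sigma_l\}-\min\{1,\alpha\sigma_{l-1}\}
\]
are continuous in $\alpha$, and the distribution of $\theta^Y$ given $L$ does not depend on $\alpha$. Thus (\ref{lambda}) is a finite sum of continuous functions on that subinterval.

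Let $r\triangleq r(X,Y)$, and let $r_{\max}$ be its largest value. From (\ref{bayes}),
\[
\E\left[\frac1{L\theta^Y}\,\bigg|\,X,Y,L\right]=\frac{r+L-1}{Lr}\leq\frac1r+\frac1{\alpha L}.
\]
By Jensen's inequality and $\ln(1+x)\leq\sqrt x$,
\[
\lambda(\alpha)\geq\frac4e-\E\ln\left(\frac1r+\frac2{\alpha L}\right)\geq\frac4e+I(X;Y)-\sqrt{\frac{2r_{\max}}\alpha}\,\E L^{-1/2}.
\]
From (\ref{Lfacts}), $\E L^{-1/2}\leq\alpha\sum_ll^{-3/2}\leq3\alpha$. Hence, the last term vanishes as $\alpha\to0$.

\section{}\label{appconv}
We have
\[
I(X;U)=I(X;U|Z)=I(X;U,Y|Z)=I(X;Y|Z)=I(X;Y)-I(Z;Y).
\]
The first equality holds since $Z$ is a function of $X$ and $U\independent Z$, the second since $H(Y|Z,U)=0$, the third since $X-(Z,Y)-U$ form a Markov chain, and the last by the chain rule. This proves (\ref{leakfn}).

Define
\[
R_1\triangleq p_{Y|U}(Y|U)\,r(Z,Y),\qquad R_2\triangleq\frac{p_{Y|U}(Y|U)}{F(Z,Y)}.
\]
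Independence gives $p(z,y|u)\leq p(z|u)=p(z)$. Hence, for every $u$,
\begin{align*}
\E[R_1|U=u]&\leq\sum_yp(y|u)\sum_zp(z)r_{ZY}(z,y)=1,\\
\Pr\{R_2>t|U=u\}&\leq\sum_y\sum_zp(z)\one{F(z,y)<p(y|u)/t}\leq\sum_y\frac{p(y|u)}t=\frac1t,
\end{align*}
where the second line uses (\ref{pvalue}). By Lemma \ref{lemtail},
\[
\frac4e\geq\E\ln(R_1+R_2)=-H(Y|U)+I(Z;Y)+\E\ln\left(1+\frac1{r(Z,Y)F(Z,Y)}\right).
\]
Since (\ref{leakfn}) gives $H(Y)-I(Z;Y)=H(Y|X)+I(X;U)$, this is (\ref{conv}).

\begin{thebibliography}{99}
\bibitem{RG23}
B.~Rassouli and D.~G\"und\"uz, ``Information-theoretic privacy-preserving schemes based on perfect privacy,'' arXiv:2301.11754, 2023.

\bibitem{Makhdoumi}
A.~Makhdoumi, S.~Salamatian, N.~Fawaz, and M.~M\'edard, ``From the information bottleneck to the privacy funnel,'' in \emph{IEEE Information Theory Workshop (ITW)}, 2014, pp. 501--505.

\bibitem{Wang}
Y.~Wang, Y.~O. Basciftci, and P.~Ishwar, ``Privacy-utility tradeoffs under constrained data release mechanisms,'' arXiv:1710.09295, 2017.

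\bibitem{Calmon}
F.~Calmon, A.~Makhdoumi, and M.~M\'edard, ``Fundamental limits of perfect privacy,'' in \emph{IEEE Int. Symp. Inf. Theory (ISIT)}, 2015, pp. 1796--1800.

\bibitem{RG21}
B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, pp. 177--191, 2021.

\bibitem{Shkel}
Y.~Y. Shkel, R.~S. Blum, and H.~V. Poor, ``Secrecy by design with applications to privacy and compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~2, pp. 824--843, 2021.

\bibitem{LiElGamal}
C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp. 6967--6978, 2018.

\bibitem{Braverman}
M.~Braverman and A.~Garg, ``Public vs private coin in bounded-round information,'' in \emph{Int. Colloq. Automata, Languages, and Programming (ICALP)}, 2014, pp. 502--513.

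\bibitem{Hill}
S.~Hill, F.~Alajaji, T.~Linder, and G.~Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.

\bibitem{Li26}
C.~T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.

\bibitem{Flamich}
G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.

\bibitem{Zamani}
A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``On the privacy-utility trade-off with and without direct access to the private data,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~3, pp. 2177--2200, 2024. Also arXiv:2212.12475.

\bibitem{Kido}
H.~Kido, Y.~Yanagisawa, and T.~Satoh, ``An anonymous communication technique using dummies for location-based services,'' in \emph{Int. Conf. Pervasive Services (ICPS)}, 2005.

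\bibitem{Oord}
A.~van~den Oord, Y.~Li, and O.~Vinyals, ``Representation learning with contrastive predictive coding,'' arXiv:1807.03748, 2018.

\bibitem{ElGamalKim}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{Sriramu}
S.~M. Sriramu and A.~B. Wagner, ``Optimal redundancy in exact channel synthesis,'' in \emph{IEEE Int. Symp. Inf. Theory (ISIT)}, 2024, pp. 1913--1918.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\end{thebibliography}
\end{document}
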